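# Learning to Anneal in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

*Simulated annealing* is usually tuned by choosing a temperature for every time step. Blum, Dan and Seddighin showed that few sample instances determine a near-optimal cooling schedule, but they could compute one efficiently only inside a stylized model of the dynamics. We study the following question: "*Can an annealer be tuned near-optimally, in polynomial time, for its true dynamics on an arbitrary undirected search graph?*"

The answer is positive for *reversible schedules*, which include simulated tempering and annealing with an energy-dependent temperature. We learn one that is within $\epsilon$ of the best, for every distribution of instances and with no mixing assumption. We then prove that reversible schedules match every cooling schedule of length $m$ in about $Mm$ steps, where the *congestion* $M$ measures how far the cooling schedule strays from equilibrium. Consequently, one algorithm competes with the best such cooling schedule on every instance, without being told the schedule. Two lower bounds complete the picture. The factor $M$ is necessary for every algorithm. Finding an ordinary cooling schedule is NP-hard, even when the congestion is polynomial and some schedule succeeds while staying near equilibrium at every step.

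## 1 Introduction

Simulated annealing (SA) is a random local search that accepts a worsening move with a probability set by a temperature. Its performance depends on the sequence of temperatures, called the cooling schedule. Blum, Dan and Seddighin [3] proposed to learn this sequence from sample instances, in the framework of data-driven algorithm design [1, 10]. They proved that $\tilde O(\sqrt m)$ samples suffice for schedules of length $m$.

Computing the schedule is a different matter. For this purpose, [3] replaces the search graph by a *monotone stationary graph*. That model postulates that SA hops between stationary distributions, that extra steps never hurt, and that a nearer temperature is always a better starting point. Within the model, [3] gives polynomial-time algorithms when all instances follow the same path, or when one schedule is optimal for all of them. The second algorithm loses a logarithmic factor in length.

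In this work we analyze the actual Markov chain and change what the learner outputs. Our schedules specify how much effort each temperature or energy level receives, and let the walk move back and forth between levels. Such walks are well established as simulated tempering [7, 16] and as multicanonical or flat-histogram sampling [2, 12, 24]. The closest attempt to optimize them is due to Trebst, Huse and Troyer [22]. They maximize the rate of round trips under a one-dimensional diffusion approximation, without a worst-case guarantee.

Rigorous methods for setting temperatures or weights assume a sampling oracle [21] or a structure that ensures mixing [6]. Recent analyses avoid worst-case mixing through weak Poincaré inequalities [13] or the action of the annealing path [9, 11]. These give sufficient conditions for a prescribed schedule to work, and do not compare it with the best schedule. We know of no earlier polynomial-time algorithm that tunes an annealer with many parameters near-optimally on arbitrary, implicitly given search graphs.

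### 1.1 The Learning Problem

An instance $I$ consists of a set $\Omega$ of at most $N$ nodes, an energy $E:\Omega\to\{1,\dots,e_{\max}\}$, a set $S\subseteq\Omega$ of acceptable nodes, and a symmetric stochastic proposal matrix $Q$ with $Q(x,x)\ge 1/2$. As in [3], higher energy is better. For SAT, the nodes are assignments and $E$ counts satisfied clauses, so $\log N$ and $e_{\max}$ are polynomial in the input size. The graph need not be connected.

An algorithm may draw a uniform node. For any node it has already received, it may read the energy, test acceptability, or draw a proposal. Queries and arithmetic operations have unit cost. We write $\langle f\rangle$ for the average of $f$ over $\Omega$.

A *cooling schedule* is a sequence of inverse temperatures $0\le\beta_1\le\dots\le\beta_m$. SA starts at a uniform node $X_0$ and makes step $i$ with the kernel
$$P_{\beta_i}(x,y)=Q(x,y)\min\{1,e^{\beta_i(E(y)-E(x))}\}\qquad(y\ne x).$$
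The kernel $P_\beta$ is reversible for the Gibbs distribution $\pi_\beta\propto e^{\beta E}$. The *score* of a run is the probability that it visits $S$. For a distribution $\mathcal D$ of instances, we average over $I\sim\mathcal D$.

We now describe what we learn. A *component* equips each instance with a weight $\gamma:\Omega\to[0,1]$ and a Markov kernel $P$ such that $\gamma(x)P(x,y)=\gamma(y)P(y,x)$. Evaluating $\gamma$ and sampling from $P$ have unit cost. Fix components $(\gamma_k,P_k)$ for $k=1,\dots,K$. A *reversible schedule* is a vector $a\in\mathbb R_{\ge0}^K$. With $w=\sum_k a_k\gamma_k$, it is run as follows.

> Start at a uniform node. At node $x$, halt with probability $\frac1{1+w(x)}$, and make a step of $P_k$ with probability $\frac{a_k\gamma_k(x)}{1+w(x)}$.

Its *length* is the expected number of steps before it halts, whether or not it has met $S$. Put $q_k(I)=\langle\gamma_k\rangle$ and $q_k=\mathbb E_{I\sim\mathcal D}\,q_k(I)$. The learner does not know these numbers. It knows only a bound $\Lambda\ge1$ such that every nonzero $q_k(I)$ is at least $e^{-\Lambda}$. We use two families of components.

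- **Energy-indexed schedules.** For $k\le e_{\max}$, let $\gamma_k=\mathbf 1[E\ge k]$, and let $P_k$ accept exactly the proposals of energy at least $k$. Then $w$ is an arbitrary non-negative, non-decreasing function of the energy, and a downhill move is accepted with probability $w(y)/w(x)$. This is annealing with a separate temperature for each energy level. We may take $\Lambda=1+\ln N$.
- **Tempered schedules.** Given inverse temperatures $\beta^{(1)},\dots,\beta^{(K)}$, let $\gamma_k=e^{\beta^{(k)}(E-e_{\max})}$ and $P_k=P_{\beta^{(k)}}$. We may take $\Lambda=1+e_{\max}\max_k\beta^{(k)}$.

Components may also use different neighborhoods or different energy functions, in which case the learner tunes their mixture as well.

Finally, we measure how far a cooling schedule is from equilibrium. The *rank* of a node is $r(x)=|\{y:E(y)\ge E(x)\}|$. Every Gibbs distribution satisfies $\pi_\beta(x)\le1/r(x)$. At equilibrium, a step therefore goes from $x$ to $y\ne x$ with probability at most $Q(x,y)/\max\{r(x),r(y)\}$. Let $A$ be an event determined by the run and possibly by additional coins. Borrowing a term from [20], we say that $A$ has *congestion* at most $M\ge1$ if
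$$\frac1m\sum_{i=1}^m\Pr[A,\ X_{i-1}=x,\ X_i=y]\le\frac{M\,Q(x,y)}{\max\{r(x),r(y)\}}\qquad\text{for all }x\ne y.\tag{1}$$
Let $\mathsf{score}_M$ be the supremum of $\Pr[A]$ over such events on which the run visits $S$. It increases with $M$ and equals the score when $M\ge N$.

### 1.2 Our Results and Techniques

**Step 1: From tuning to convex optimization.** The score of a reversible schedule is an effective conductance, so it is concave and non-decreasing in $a$. Its length is linear in $a$. Concavity of conductance is classical [18] and has been used to optimize explicit networks [8]. Our network is exponentially large, and the coefficients $q_k$ of the length constraint are partition functions that we cannot estimate in general.

The learner therefore keeps only certified lower bounds on the $q_k$ and solves a relaxed problem. If the solution runs too long, the excess itself certifies a better lower bound. This can happen only polynomially many times.

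**Theorem 3.2** [restated informally]. *For every distribution of instances, one can come within $\epsilon$ of the best reversible schedule of length $m$, using length $(1+\epsilon)m$. Learning takes $\mathrm{poly}(K,\Lambda,1/\epsilon)$ samples and time $m\cdot\mathrm{poly}(K,\Lambda,1/\epsilon)$.*

**Step 2: Forgetting the order costs little.** A cooling schedule has a direction, while a reversible walk diffuses. One might therefore expect the length to be squared. We show that the loss is governed instead by the work that the cooling schedule dissipates, which can be bounded logarithmically in $m$. When the dissipation is bounded and the run stays within a constant factor of equilibrium, the loss is a constant (Theorem 4.5). In general, we can run the learner on the input instance itself and obtain the following.

**Theorem 4.7** [restated informally]. *If some cooling schedule of length $m$ has $\mathsf{score}_M\ge\epsilon$ on an instance, then an acceptable node can be found in time $Mm\cdot\mathrm{poly}(e_{\max},\log N,\log m,1/\epsilon)$, without knowing the schedule.*

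This covers schedules that hop between stationary distributions as in [3], provided that consecutive distributions overlap (Lemma 4.1). The overlap condition replaces the monotonicity postulates, and different instances may have different best schedules.

**Step 3: Both concessions are necessary.** We changed the form of the output, and we paid a factor $M$. To justify both, we construct search graphs that execute a branching program. The input bits are the schedule's decisions to linger at certain temperatures or to pass them quickly.

**Theorem 5.4** [restated informally]. *It is NP-hard to find a cooling schedule with non-negligible score, even if all schedules have polynomial congestion and one of them succeeds while staying near equilibrium at every step.*

**Theorem 5.5** [restated informally]. *In the setting of Theorem 4.7, every algorithm needs $Mm/\mathrm{poly}(e_{\max},\log N)$ queries.*

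| Benchmark | Output | Complexity, up to polynomial factors in the other parameters |
|---|---|---|
| Best reversible schedule | Reversible schedule with a random cutoff | $m$ |
| Best cooling schedule of congestion $M$ | An acceptable node | $Mm$, which is tight |
| Best cooling schedule of polynomial congestion | Cooling schedule | NP-hard |

Unlike the sample bounds of [3], our results require undirected graphs, and Theorem 4.7 depends polynomially on $e_{\max}$. We have not optimized the polynomials.

## 2 Reversible Schedules and Concavity

In this section we fix an instance and express length and score in terms of $a$. Both facts are instances of the correspondence between reversible walks and electrical networks [15]. We prove the forms that we need.

**Lemma 2.1.** *A run of $a$ makes $a_kq_k(I)$ steps of $P_k$ in expectation. Hence its length over $\mathcal D$ is $\sum_k a_kq_k$.*

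**Proof.** The halting probability is positive at every node. The expected numbers of visits are therefore the unique solution of
$$v(y)=\frac1{|\Omega|}+\sum_{x,k}v(x)\frac{a_k\gamma_k(x)}{1+w(x)}P_k(x,y).$$
By reversibility, $v=(1+w)/|\Omega|$ is a solution. Multiply $v(x)$ by the probability of choosing $P_k$ at $x$, and sum over $x$. ∎

Since the $q_k$ are unknown, the learner may try schedules of enormous length. To keep simulations short, we add an *alarm* of rate $\kappa\in[0,1)$. Each time the walk decides to make a step, we count that step. With probability $\kappa$ the alarm then rings and ends the run, and otherwise the step is carried out.

Let $f(x)$ be the probability that a run from $x$ visits $S$ *or* ends by the alarm, and put $G_I(a)=\langle f\rangle$. For $\kappa=0$, this is the score. Counting the alarm as a success is what preserves concavity. Define
$$\mathcal E_k(g)=\frac1{2|\Omega|}\sum_{x,y}\gamma_k(x)P_k(x,y)\,(g(x)-g(y))^2=\langle\gamma_k\,g\,(g-P_kg)\rangle .$$

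**Lemma 2.2.** *The function $G_I$ is continuous, concave and non-decreasing on $\mathbb R^K_{\ge0}$. Moreover, when $\kappa=0$,*
$$\sum_k a_k\mathcal E_k(f)=\langle f-f^2\rangle\le\tfrac14.\tag{2}$$

**Proof.** Conditioning on the first step shows that, outside $S$,
$$f+(1-\kappa)\sum_k a_k\gamma_k(f-P_kf)-\kappa w(1-f)=0.\tag{3}$$
These are the first-order conditions for minimizing the strictly convex function
$$\Phi_a(g)=\langle g^2\rangle+\sum_k a_k\Big[(1-\kappa)\mathcal E_k(g)+\kappa\langle\gamma_k(1-g)^2\rangle\Big]$$
over all $g$ that equal $1$ on $S$. Thus $f$ is the unique minimizer, and it depends continuously on $a$.

Multiply (3) by $1-f$, which vanishes on $S$, and average over $\Omega$. Since $\langle\gamma_k(f-P_kf)\rangle=0$, we obtain
$$\langle f-f^2\rangle=\Phi_a(f)-\langle f^2\rangle .$$
This proves (2). It also shows that $G_I(a)=\min_g\Phi_a(g)$, which is a minimum of non-decreasing affine functions of $a$. ∎

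The average $G=\mathbb E_{I\sim\mathcal D}\,G_I$ is also continuous, concave and non-decreasing. One run on a fresh instance yields a coin of bias $G(a)$ and takes at most $1/\kappa$ steps in expectation.

## 3 Learning an Optimal Reversible Schedule

We use the following standard consequence of smoothing and online gradient ascent [5, 25]. Its proof is in Appendix A.

**Observation 3.1.** *Let $g:\mathbb R_{\ge0}^K\to[0,1]$ be continuous, concave and non-decreasing, and suppose that we can toss a coin of bias $g(z)$ for any $z$. With $O(K^4\eta^{-4}\log(2/\delta))$ tosses and polynomial computation, we can find $z\ge0$ with $\sum_k z_k\le1+\eta$ such that, with probability at least $1-\delta$,*
$$g(z)\ge\max\Big\{g(z'):z'\ge0,\ \sum_k z'_k\le1\Big\}-\eta .$$

**Algorithm 1.** The input is $m\ge1$ and $\epsilon,\delta\in(0,1)$.

1. Set $\eta=\epsilon/4$, $\kappa=\eta/m$, and $\hat q_k=\eta e^{-\Lambda}/K$ for all $k$.
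2. Apply Observation 3.1 to $g(z)=G\big((mz_k/\hat q_k)_k\big)$. Set $a_k=mz_k/\hat q_k$ for the returned $z$.
3. Let $o_k$ be the expected number of steps of $P_k$ counted in a run of $a$ with the alarm, on a random instance. Compute estimates with $o_k-\eta m/K\le\hat o_k\le o_k$.
4. If $\hat o_k>(1+\eta)\hat q_ka_k$ for some $k$, multiply this $\hat q_k$ by $1+\eta$ and return to line 2. Otherwise output $a$ with alarm rate $\kappa$.

**Theorem 3.2.** *Let $\mathcal D$ be any distribution of instances, and let $\mathsf{OPT}$ be the supremum of the score over reversible schedules of length at most $m$. With probability at least $1-\delta$, the output of Algorithm 1, run with its alarm, has length at most $(1+\epsilon)m$ and score at least $\mathsf{OPT}-\epsilon$.*

*The algorithm makes $\tilde O(K^5\Lambda/\epsilon^5)$ runs. Each uses one sampled instance and at most $4m/\epsilon$ steps in expectation. Here $\tilde O$ hides powers of $\log(2K\Lambda/(\epsilon\delta))$.*

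**Proof.** Assume first that lines 2 and 3 always meet their guarantees.

*Number of rounds.* The alarm only shortens a run, so Lemma 2.1 gives $o_k\le q_ka_k$. When line 4 updates $\hat q_k$, we thus have
$$(1+\eta)\hat q_ka_k<\hat o_k\le q_ka_k .$$
Hence the new value of $\hat q_k$ is below $q_k\le1$. It follows that there are at most $R_0=1+K\log_{1+\eta}(Ke^\Lambda/\eta)$ rounds.

*Length.* In the last round,
$$\sum_k o_k\le(1+\eta)\sum_k\hat q_ka_k+\eta m\le\big((1+\eta)^2+\eta\big)m\le(1+\epsilon)m .$$
In particular, the alarm rings with probability $\kappa\sum_k o_k\le2\eta$.

*Score.* Let $a^*$ be any schedule of length at most $m$. Call $k$ *rare* if $q_k<\eta e^{-\Lambda}/K$, and let $a'$ be $a^*$ with its rare coordinates set to zero. By Markov's inequality, a rare $\gamma_k$ is nonzero on less than an $\eta/K$ fraction of the instances. Therefore
$$G(a')\ge\mathsf{score}(a')\ge\mathsf{score}(a^*)-\eta .$$
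Every other coordinate satisfies $\hat q_k\le q_k$ throughout the algorithm, so $\sum_k\hat q_ka'_k\le m$. Line 2 then guarantees $G(a)\ge G(a')-\eta$. Subtracting the probability of an alarm, the output visits $S$ with probability at least $\mathsf{score}(a^*)-4\eta$.

*Cost.* Give each execution of lines 2 and 3 failure probability $\delta/(2R_0)$, and abort after $R_0$ rounds. The number of steps in a run is dominated by a geometric variable with second moment at most $2/\kappa^2$. A median of means over $\tilde O(K^2/\eta^4)$ runs thus estimates every $o_k$ within $\eta m/(2K)$. Subtracting this amount gives $\hat o_k$. Each round uses $\tilde O(K^4/\eta^4)$ runs in total, and the bound follows. ∎

## 4 Competing with Cooling Schedules

We first verify that schedules which follow equilibrium have small congestion. Distances between distributions are in total variation.

**Lemma 4.1.**

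(i) *Suppose that for each $i$ there is $\beta\in[0,\beta_i]$ with $\Pr[A,X_{i-1}=x]\le M\pi_\beta(x)$ for all $x$. Then $A$ has congestion at most $M$.*

(ii) *Let a schedule consist of $J$ stages at inverse temperatures $\beta^{(1)},\dots,\beta^{(J)}$, and put $\beta^{(0)}=0$ and $\pi^{(j)}=\pi_{\beta^{(j)}}$. Suppose that each stage $j$ ends within distance $\eta$ of $\pi^{(j)}$, and that $\sum_x\pi^{(j-1)}(x)^2/\pi^{(j)}(x)\le\chi$. Then*
$$\mathsf{score}_M\ge\mathsf{score}-J(\eta+\chi/M).$$

**Proof.** For (i), observe that for $x\ne y$,
$$\pi_\beta(x)P_{\beta_i}(x,y)\le\pi_\beta(x)P_\beta(x,y)=Q(x,y)\min\{\pi_\beta(x),\pi_\beta(y)\}\le\frac{Q(x,y)}{\max\{r(x),r(y)\}}.$$

For (ii), let $\mu_j$ be the law of the node at the start of stage $j$. If that node is $x$, flag the run with probability $(1-M\pi^{(j)}(x)/\mu_j(x))_+$. The total probability of this flag is
$$\sum_x\big(\mu_j(x)-M\pi^{(j)}(x)\big)_+\le\eta+\pi^{(j-1)}\{\pi^{(j-1)}>M\pi^{(j)}\}\le\eta+\chi/M .$$
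The unflagged mass is at most $M\pi^{(j)}$ at the start of the stage. By stationarity, it remains so throughout the stage. Apply (i) to the event that the run visits $S$ and is never flagged. ∎

Part (i) allows the walk to lag behind its schedule, provided that it resembles equilibrium at some higher temperature.

Our main tool says that SA cannot change any function quickly without dissipating work. It is a version of the Carne–Varopoulos bound [4, 23] for cooling schedules, in the spirit of the time-reversal proof in [17] and the thermodynamic speed limit in [19]. We need a form that involves only the increments actually made. It rests on the following fact, proved in Appendix B.

**Observation 4.2.** *Let $P$ be reversible for a positive distribution $\pi$, with $P(x,x)\ge1/2$, and let $s(x,y)=-s(y,x)$. Then the matrix*
$$T(x,y)=\sqrt{\pi(x)/\pi(y)}\;P(x,y)\,e^{s(x,y)-s(x,y)^2}$$
*has spectral norm at most $1$.*

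For a cooling schedule, write $\pi_i=\pi_{\beta_i}$ and let $\pi_0$ be uniform. The *dissipated work* [14] up to step $j$ is
$$\Sigma_j=\sum_{i\le j}\ln\frac{\pi_{i-1}(X_{i-1})}{\pi_i(X_{i-1})}.$$
The $i$-th term is at most $(\beta_i-\beta_{i-1})e_{\max}$, where $\beta_0=0$. Hence $\Sigma_j\le\beta_je_{\max}$. Also $\mathbb E\,e^{-\Sigma_j}=1$, as one sees by summing out $X_0,X_1,\dots$ in turn.

**Lemma 4.3.** *Let $f:\Omega\to\mathbb R$ and $\Delta_i=f(X_i)-f(X_{i-1})$. For all real $\lambda$ and $0\le j\le m$,*
$$\mathbb E\exp\Big(\sum_{i\le j}(\lambda\Delta_i-\lambda^2\Delta_i^2)-\tfrac12\Sigma_j\Big)\le1 .$$

**Proof.** Let $T_i$ be the matrix of Observation 4.2 for $P_{\beta_i}$, $\pi_i$ and $s(x,y)=\lambda(f(y)-f(x))$. Every path $x_0,\dots,x_j$ satisfies
$$\sqrt{\pi_0(x_0)\pi_j(x_j)}\,\prod_{i\le j}\sqrt{\frac{\pi_i(x_{i-1})}{\pi_i(x_i)}}=\pi_0(x_0)\,e^{-\Sigma_j/2}.$$
The expectation therefore equals $\sqrt{\pi_0}^{\,\top}T_1\cdots T_j\sqrt{\pi_j}$. Both outer vectors have unit length. ∎

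We apply this lemma to the success probability of a reversible schedule. The weights $1/r(x)$ below are those of Hesselbo and Stinchcombe [12].

**Theorem 4.4.** *Let $\epsilon\le1/2$ and $R=20Mm\,e_{\max}\ln(2m/\epsilon)/\epsilon^2$. Suppose that an energy-indexed schedule satisfies $w(x)\ge R|\Omega|/r(x)$ on an instance. Then its score there is at least $\mathsf{score}_M-\epsilon$, for every cooling schedule of length $m$. Such a schedule exists with length at most $R(1+\ln N)$.*

**Proof.** Fix a cooling schedule and an event $A$ of congestion at most $M$ on which the run visits $S$. Cap every $\beta_i$ at $\bar\beta=\ln(2m/\epsilon)$. Energies are integers, so under the natural coupling the capped and original runs differ with probability at most $me^{-\bar\beta}=\epsilon/2$. Remove this event from $A$, which preserves (1), and work with the capped schedule.

Let $f(x)$ be the probability that the reversible schedule visits $S$ when started at $x$. Its score is $F=\langle f\rangle$. For $\lambda>0$, put
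$$V=\sum_{i\le m}\Delta_i^2,\qquad Y=\lambda(1-f(X_0))-\lambda^2V .$$
Since $X_0$ is uniform,
$$\mathbb E[Y;A]\ge\lambda(\Pr[A]-F)-\lambda^2\,\mathbb E[V;A].\tag{4}$$

We first bound $\mathbb E[V;A]$. For energy-indexed schedules, (2) gives
$$\frac14\ge\frac1{2|\Omega|}\sum_{x,y}Q(x,y)\min\{w(x),w(y)\}(f(x)-f(y))^2\ge\frac R2\sum_{x,y}\frac{Q(x,y)(f(x)-f(y))^2}{\max\{r(x),r(y)\}} .$$
Together with (1), this yields $\mathbb E[V;A]\le Mm/(2R)$.

Next we bound $\mathbb E[Y;A]$. On $A$ there is a time $j$ with $f(X_j)=1$, and for that time $Y\le\sum_{i\le j}(\lambda\Delta_i-\lambda^2\Delta_i^2)$. Summing Lemma 4.3 over $j$ gives
$$\mathbb E[e^Y;A]\le(m+1)e^{\bar\beta e_{\max}/2}=:e^W .$$
Since $Y-W\le e^{Y-W}$, we get $\mathbb E[Y;A]\le W+1\le\frac52\bar\beta e_{\max}$.

Substituting both bounds into (4) and optimizing over $\lambda$ gives
$$\Pr[A]-F\le\sqrt{5\bar\beta e_{\max}Mm/R}=\epsilon/2 .$$

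Finally, $w=R|\Omega|/r$ is a non-decreasing function of the energy. Its length is $R\sum_x1/r(x)\le R(1+\ln N)$, because the $i$-th best node has rank at least $i$. ∎

The proof also applies to rules with reheating or feedback, using the trivial bound $Y\le m/4$ on $A$. In that case $R=Mm^2/\epsilon^2$ suffices.

When dissipation is small, it is enough to spend proportionally as much time at each temperature as the cooling schedule does.

**Theorem 4.5.** *Let a cooling schedule make $m_k$ steps at $\beta^{(k)}$ for $k=1,\dots,K$, and suppose that $\mathbb E\,\Sigma_m\le\sigma$. Let $A\subseteq\{X_m\in S\}$ satisfy $\Pr[A,X_{i-1}=x]\le M\pi_i(x)$ for all $i$ and $x$. Put $C=(\sigma+3)M/\epsilon^2$. Then every tempered schedule with $a_kq_k(I)\ge Cm_k$ for all $k$ has score at least $\Pr[A]-\epsilon$. With equality, its length is $Cm$.*

**Proof.** Define $f$, $F$, $V$ and $Y$ as before. By (2),
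$$\mathbb E[V;A]\le M\sum_k m_k\frac{2\mathcal E_k(f)}{q_k(I)}\le\frac{2M}C\sum_k a_k\mathcal E_k(f)\le\frac M{2C}.$$
Lemma 4.3 with $j=m$ gives $\mathbb E[Y-\Sigma_m/2;A]\le1$. Moreover,
$$\mathbb E[\Sigma_m;A]\le\mathbb E\,\Sigma_m+\mathbb E\,e^{-\Sigma_m}\le\sigma+1 .$$
Hence $\mathbb E[Y;A]\le(\sigma+3)/2$, and (4) yields $\Pr[A]-F\le\sqrt{(\sigma+3)M/C}=\epsilon$. ∎

We now combine these comparisons with the learner. Call $\mathcal D$ *$B$-balanced* if $q_k(I)\ge q_k/B$ whenever $q_k(I)>0$. For such distributions, one reversible schedule serves all instances.

**Corollary 4.6.** *Let $\mathcal D$ be $B$-balanced for the energy-indexed components. In time $BMm\cdot\mathrm{poly}(e_{\max},\log N,\log m,1/\epsilon)$, one can learn with high probability a schedule of length $O(BMm\,e_{\max}^2\log(m/\epsilon)/\epsilon^2)$ whose score is at least $\mathbb E_I\,\mathsf{score}_M-2\epsilon$, for every cooling schedule of length $m$.*

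*For tempered components and the benchmark of Theorem 4.5, length $O(BM(1+\sigma)m/\epsilon^2)$ suffices, with the learning cost given by Theorem 3.2.*

**Proof.** Give weight $BR/q_k$ to each energy level $k$ with $q_k>0$. This meets the hypothesis of Theorem 4.4 on every instance. With $q_{e_{\max}+1}=0$, the length is $BR\sum_k(q_k-q_{k+1})/q_k\le BRe_{\max}$. In the tempered case, take $a_k=BCm_k/q_k$, which has length $BCm$. Apply Theorem 3.2 with these lengths. ∎

For general distributions we train on the input itself.

**Theorem 4.7.** *There is an algorithm that, given $m,M,\epsilon$ and oracle access to one instance, runs in expected time $Mm\cdot\mathrm{poly}(e_{\max},\log N,\log m,1/\epsilon)$. Whenever some cooling schedule of length $m$ has $\mathsf{score}_M\ge\epsilon$, it finds an acceptable node with probability at least $1-\epsilon$.*

**Proof.** By Theorem 4.4 with accuracy $\epsilon/4$, some energy-indexed schedule of length $R(1+\ln N)$ has score at least $3\epsilon/4$. Run Algorithm 1 with this length on the distribution concentrated on the input, with accuracy $\epsilon/4$ and $\delta=\epsilon/2$. If it succeeds, its output has score at least $\epsilon/2$. Run that output $\lceil(2/\epsilon)\ln(2/\epsilon)\rceil$ times. ∎

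On every distribution, this algorithm is thus within $2\epsilon$ of the average $\mathsf{score}_M$ obtained by choosing the best cooling schedule separately for each instance.

## 5 Lower Bounds

Both lower bounds use one construction. Throughout, $n$ is large and *negligible* means $e^{-\Omega(n^2)}$.

A *program* has a state set $U$ with $|U|\le2^n$, an accepting state $u^*$, and maps $\delta_1,\dots,\delta_L:U\times\{0,1\}\to U$ with $L\le n^4$. Each map is at most 6-to-1. The program accepts $s\in\{0,1\}^L$ from $u_0$ if the recursion $u_j=\delta_j(u_{j-1},s_j)$ ends at $u^*$. Fix a program and an integer delay $1\le\tau\le2^n$, and set
$$b=n^6,\quad J=n^8(L+3),\quad D=20Jn^2,\quad Z=20JD,\quad T=1152\,b^2Z^3,\quad\rho=\frac1{8bDT}.$$
Note that $D^2/Z=n^2$.

**Nodes.** Each node has a height $h\in\{0,\dots,Z\}$ and energy $h+1$. It is acceptable if $h\ge Z/2-D$. Let $g_h=Z^{Z-h}Z!/(Z-h)!$, so that $g_{h+1}/g_h=1-h/Z$.

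Divide the heights $1,\dots,Z/2$ into $J$ consecutive *layers* of $10D$ heights. The graph consists of $n^8$ disjoint *lanes*. The first lane owns the first $L+3$ layers, the second lane owns the next $L+3$, and so on. The layers owned by a lane, except the first and the last, are its *active layers* $1,\dots,L+1$.

In an active layer, the lane has $6b|U|$ *tracks*, each with $g_h$ nodes at height $h$. Of these tracks, $b|U|$ are named $(u,i)\in U\times\{1,\dots,b\}$, and the rest are padding. At every other height, the lane has one *plain* track with $|U|g_h$ nodes. A *cell* consists of the nodes of one track at one height. Both $\log N$ and $e_{\max}$ are polynomial in $n$.

**Proposals.** A proposal to another cell picks a uniform node of that cell. With $p_h=\frac18(1-h/Z)$, the probabilities between cells are as follows. In each case, $h$ denotes the lower of the two heights.

- *Along a track:* up with probability $p_h$, and down with probability $1/8$.
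- *Entrance:* from the plain track up to each track $(u,1)$ of active layer 1 with probability $p_h/|U|$, and back with probability $1/8$.
- *Links:* for $j\le L$, extend $(u,i)\mapsto(\delta_j(u,\mathbf 1[i\ne1]),1)$ to an exactly $6b$-to-1 map from all tracks of active layer $j$ onto the tracks $(u',1)$ of layer $j+1$. From the top of a track, go to its image with probability $p_h/(6b)$. Go back to each preimage with probability $1/(48b)$.
- *Exit:* from the top of track $(u^*,1)$ in active layer $L+1$, go up to the plain track with probability $p_h/\tau$, and back with probability $1/(8\tau|U|)$.
- *Gates:* the *window* of an active layer $j\le L$ consists of its heights numbered $3D$ to $7D$. There, move from $(u,i)$ to each other $(u,i')$ at the same height with probability $\rho/b$.

The remaining probability, which is at least $1/2$, is a self-loop. In each case, cell size times probability is the same in both directions, so $Q$ is symmetric. The law of SA is always uniform within each cell.

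**Three walks.** We describe a temperature by its *target height* $\theta=Z(1-e^{-\beta})$. Along a track, SA goes up with probability $(Z-h)/(8Z)$ and down with probability $(Z-\theta)/(8Z)$, so it drifts toward $\theta$. The *free walk* is the chain on $\{0,\dots,Z\}$ with these probabilities and no down step at $0$. We denote its stationary law by $\nu_\theta$.

The *ideal walk* $H_t$ starts with the same lane and height as SA. It moves like the free walk, with two exceptions. At the links of its lane, the up probability is divided by $6b$. At the exit, the up and down probabilities are divided by $\tau$ and $\tau|U|$, respectively.

The ideal walk also keeps an index for each active layer $j\le L$, initially $1$. At each step in the window of layer $j$, it stays at its height and redraws this index uniformly from $\{1,\dots,b\}$ with probability $\rho$. Let $\xi_j=1$ if the final index differs from $1$, and $\xi_j=0$ otherwise. The law of $(H,\xi)$ does not depend on the maps $\delta_j$ or on $u^*$.

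The next two observations are proved in Appendix C.

**Observation 5.1.** *For any cooling schedule of length at most $4^n$, the following hold except with negligible probability: $H_0\le D/2$; $H_t\le\theta_t+D$ for all $t\ge1$; and $H_{t'}>H_t-2D$ for all $t'\ge t$.*

We call a run with these properties *regular*.

**Observation 5.2.** *Fix an integer target $0\le\theta\le Z/2$.*

(i) *From any start, the ideal walk reaches a height of at least $\theta$ within $\tau T$ steps, except with negligible probability. If $\theta$ lies below the exit of its lane, then $T$ steps suffice.*

(ii) *From any start, the free walk is within negligible distance of $\nu_\theta$ after $T$ steps.*

(iii) *The law $\nu_\theta$ has negligible mass outside $[\theta-D,\theta+D]$. For $\theta\ge1$, it is within $O(1/J)$ of $\nu_{\theta-1}$.*

**Lemma 5.3.**

(a) *Every event of every cooling schedule has congestion at most $|U|\cdot\mathrm{poly}(n)$.*

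(b) *A cooling schedule of length at most $4^n$ has score at most $\Pr[\xi\text{ is accepted from some state}]$, plus a negligible term.*

(c) *For each $s\in\{0,1\}^L$ there is a cooling schedule of length $\tau\cdot\mathrm{poly}(n)$, independent of the maps and of $u^*$, with the following property. If $s$ is accepted from every state, then $X_i$ is within $1/n$ of $\pi_{\beta_i}$ for every $i$, and the run ends in $S$ with probability at least $1-1/n$.*

**Proof.** (a) A node $x$ of height $h$ has probability at most $1/g_h$ at any time. The sequence $g$ is non-increasing, and $g_{h-1}\le Zg_h$. Hence $x$ and its neighbors have rank at most $6bn^8|U|(Z+1)Zg_h$, which gives (1).

(b) Couple SA with the ideal walk by matching their vertical moves and their redraws. We check that, as long as the run is regular, the transition probabilities agree until SA reaches the top of active layer $L+1$.

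SA enters an active layer on a track $(u,1)$, and it cannot change its index before reaching the window. If it falls back through a link, regularity keeps it above the previous window. Its only way up is then back to the same track $(u,1)$. If it falls back through the entrance, it merely chooses its initial state again. Once it has reached the window, it never returns to the bottom of the layer. Once it has reached the top, it never returns to the window, so its index is final.

Thus SA visits the bottom of an active layer only on tracks $(u,1)$, whose total down probability is that of the ideal walk. At a link, all tracks have the ideal up probability. The two walks therefore agree, and SA climbs layer $L+1$ on the track $(u_L,1)$, where $u_j=\delta_j(u_{j-1},\xi_j)$ for some $u_0$.

If $u_L=u^*$, the walks continue to agree. Otherwise SA has no exit on its track. The proof of Observation 5.1 applies equally to the height of SA, so except with negligible probability SA never falls far enough to leave that track. All acceptable nodes lie above the exits, and (b) follows.

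(c) Hold each target $\theta=0,1,\dots,Z/2$ for $T$ steps, with two exceptions in the layers of every lane.

- If $s_j=1$, hold at the midpoint of active layer $j$ for $T+n^2/\rho$ steps.
- Hold at the midpoint of the last owned layer for $\tau T$ steps.

The total length is at most $\tau\cdot\mathrm{poly}(n)\le4^n$. We extend the last hold so that the length does not depend on $s$. Below we ignore events of negligible probability.

We first show that $\xi=s$ with probability $1-O(n^{-2})$. Measure heights from the bottom of active layer $j$ of the walk's lane. By regularity and Observation 5.2(i), the walk is in the window only while $2D\le\theta\le9D$. If $s_j=0$, this period has at most $8DT$ steps, so a redraw occurs with probability at most $1/b$. If $s_j=1$, the walk reaches $5D$ within the first $T$ steps of the long hold. It then stays in $(3D,6D]$ for $n^2/\rho$ steps, so a redraw occurs. The values drawn are independent of the heights and of the redraw times. Hence the last value is $1$ with probability $1/b$. The total error is at most $L/b\le n^{-2}$.

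When $\xi=s$, SA follows the ideal walk throughout. By the end of the hold of length $\tau T$ in its lane's last owned layer, it has climbed $5D$ above the exit. From then on it never returns to the exit, and it moves as a free walk.

While $\theta=0$, the law of SA is exactly uniform. Now consider a time at which $\theta\ge1$ lies in the layers owned by lane $p$. In a later lane, SA has not yet reached an active layer. In an earlier lane, it passed the exit before the hold at $\theta-1$ began, except with probability $O(n^{-2})$. Distance to stationarity does not increase during a hold. By Observation 5.2(ii) and (iii), the height conditioned on any lane other than $p$ is therefore within $O(n^{-2})$ of $\nu_\theta$. The lanes are equally likely, up to a negligible error.

The same description holds for the Gibbs distribution. The lanes other than $p$ are plain on $[\theta-D,\theta+D]$. Up to negligible errors, they have equal weights and height law $\nu_\theta$. Lane $p$ has at most $6b$ times that weight, and so has mass $O(b/n^8)=O(n^{-2})$. The two laws are thus within $O(n^{-2})$ of each other. At $\theta=Z/2$, the Gibbs distribution gives $S$ all but negligible mass. ∎

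We are ready to prove the two lower bounds.

**Theorem 5.4.** *From a 3-CNF formula with at most $n$ variables and at most $n$ clauses, one can construct in polynomial time a distribution of instances with efficiently simulable oracles. It is 1-balanced for the energy-indexed components, and $\log N$, $e_{\max}$ and the congestion of every cooling schedule are at most $\mathrm{poly}(n)$. Moreover:*

- *If the formula is satisfiable, one cooling schedule of length $\mathrm{poly}(n)$ stays within $1/n$ of equilibrium at every step and has score at least $1-1/n$, on every instance.*
- *Otherwise, every cooling schedule of length at most $4^n$ has average score at most $2^{-n}$.*

*Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time learner finds a cooling schedule of polynomial length and inverse-polynomial score on all distributions of the first kind.*

**Proof.** Take $\tau=1$, $U=\{\mathsf{open},\mathsf{satisfied},\mathsf{failed}\}$ and $u^*=\mathsf{open}$. The first map sends everything to $\mathsf{open}$. It is followed by $n^2$ blocks of $n$ maps.

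Each block receives an independent uniformly random clause and reads its $n$ bits as an assignment. It changes $\mathsf{open}$ to $\mathsf{satisfied}$ on reading a bit that satisfies the clause. Its last map, after processing its bit, also sends $\mathsf{satisfied}$ to $\mathsf{open}$ and $\mathsf{open}$ to $\mathsf{failed}$. The state $\mathsf{failed}$ is absorbing.

The random clauses define the distribution. Each instance has polynomially many cells, and all instances have the same number of nodes at each height.

If the formula is satisfiable, apply Lemma 5.3(c) to one arbitrary bit followed by $n^2$ copies of a satisfying assignment. If it is not, every fixed string is accepted with probability at most $(1-1/n)^{n^2}\le e^{-n}$. The law of $\xi$ does not depend on the clauses, so Lemma 5.3(b) gives the second claim. Estimating the score of a learner's output by simulation would therefore decide satisfiability. ∎

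On the distributions of the first kind, Corollary 4.6 learns a reversible schedule of score $1-2/n$ in polynomial time. The hardness thus comes from requiring the output to be a cooling schedule.

**Theorem 5.5.** *For $1\le\ell\le n$ and $1\le\tau\le2^n$, there is a family of instances with $\log N,e_{\max}\le\mathrm{poly}(n)$ and the following properties.*

- *Each instance has a cooling schedule of length $m\le\tau\cdot\mathrm{poly}(n)$ that stays within $1/n$ of equilibrium and has $\mathsf{score}_M\ge1-1/n$, where $M\le2^\ell\cdot\mathrm{poly}(n)$.*
- *Any algorithm that finds an acceptable node with probability at least $1/2$ on every instance of the family needs more than $2^\ell\tau/4$ queries.*

**Proof.** Let $U=\{0,1\}^\ell$ and $L=2\ell$. For $j\le\ell$, map $j$ sets coordinate $j$ to zero, and map $\ell+j$ adds its input bit to coordinate $j$ modulo 2. The instances differ only in $u^*$. The string $0^\ell u^*$ is accepted from every state, so Lemma 5.3(a) and (c) give the first claim.

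For the second claim, choose $u^*$ uniformly. Couple the algorithm's execution with an execution on the graph in which all exit proposals are replaced by self-loops. The latter execution is independent of $u^*$. In it, the algorithm never holds a node above an exit, unless a uniform draw has height above $D/2$. That event has negligible probability per query.

Otherwise, the executions can separate only at a proposal from the top of a track $(u,1)$ of an active layer $L+1$. This happens with probability at most $\mathbf 1[u=u^*]/\tau$. An algorithm making $q$ queries therefore succeeds with probability at most
$$\frac{q}{2^\ell\tau}+q\,e^{-\Omega(n^2)},$$
which is below $1/2$ when $q\le2^\ell\tau/4$. ∎

The product $Mm$ in Theorem 4.7 is thus optimal up to polynomial factors in the instance size. The case $\ell=n$, $\tau=1$ also shows that congestion cannot be replaced by distance $1/n$ from equilibrium.

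## References

[1] M.-F. Balcan. Data-driven algorithm design. arXiv:2011.07177, 2020.

[2] B. A. Berg and T. Neuhaus. Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.* 68, 1992.

[3] A. Blum, C. Dan, and S. Seddighin. Learning complexity of simulated annealing. *AISTATS*, 2021. arXiv:2003.02981.

[4] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109, 1985.

[5] A. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.

[6] R. Ge, H. Lee, and A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793, 2018.

[7] C. J. Geyer and E. A. Thompson. Annealing Markov chain Monte Carlo with applications to ancestral inference. *J. Amer. Statist. Assoc.* 90, 1995.

[8] A. Ghosh, S. Boyd, and A. Saberi. Minimizing effective resistance of a graph. *SIAM Review* 50, 2008.

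[9] W. Guo, M. Tao, and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. arXiv:2407.16936, 2024.

[10] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.* 46, 2017.

[11] Y. He, T. Jiang, Z. Lei, S. Wang, and C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.

[12] B. Hesselbo and R. B. Stinchcombe. Monte Carlo simulation and global optimization without parameters. *Phys. Rev. Lett.* 74, 1995.

[13] B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.

[14] C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78, 1997.

[15] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

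[16] E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* 19, 1992.

[17] R. Peyre. A probabilistic approach to Carne's bound. *Potential Analysis* 29, 2008.

[18] C. E. Shannon and D. W. Hagelbarger. Concavity of resistance functions. *J. Appl. Phys.* 27, 1956.

[19] N. Shiraishi, K. Funo, and K. Saito. Speed limit for classical stochastic processes. *Phys. Rev. Lett.* 121, 2018.

[20] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 1992.

[21] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM* 56, 2009.

[22] S. Trebst, D. A. Huse, and M. Troyer. Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. *Phys. Rev. E* 70, 2004.

[23] N. Th. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.* 109, 1985.

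[24] F. Wang and D. P. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* 86, 2001.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Omitted Proofs of Section 3

**Proof of Observation 3.1.** Put $\rho=\eta/K$ and $\bar g(z)=\mathbb E\,g(z+\rho u)$, where $u$ is uniform in $[0,1]^K$. Then $\bar g$ is concave and continuously differentiable, and
$$g(z)\le\bar g(z)\le g(z+\rho\mathbf 1).$$
Its partial derivatives are
$$\partial_k\bar g(z)=\rho^{-1}\big(\mathbb E[g(z+\rho u)\mid u_k=1]-\mathbb E[g(z+\rho u)\mid u_k=0]\big).$$
Thus $2K$ tosses give an unbiased estimate of $\nabla\bar g(z)$ with norm at most $\Gamma=\sqrt K/\rho$.

Let $\mathcal Z=\{z\ge0:\sum_k z_k\le1\}$, which has diameter at most $\sqrt2$, and let $z^*$ maximize $g$ on $\mathcal Z$. Start at $z_1=0$. For $t\le T$, draw a gradient estimate $v_t$ at $z_t$, and let $z_{t+1}$ be the projection of $z_t+v_t/(\Gamma\sqrt T)$ onto $\mathcal Z$. Expanding $\|z_{t+1}-z^*\|^2$ and summing gives
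$$\sum_{t\le T}v_t\cdot(z^*-z_t)\le\tfrac32\Gamma\sqrt T .$$
By Azuma's inequality, replacing $v_t$ by $\nabla\bar g(z_t)$ changes this sum by $O(\Gamma\sqrt{T\log(2/\delta)})$, with probability at least $1-\delta$. By concavity, the average $\bar z$ of the iterates then satisfies
$$\bar g(\bar z)\ge\bar g(z^*)-O\big(\Gamma\sqrt{\log(2/\delta)/T}\big).$$
Take $T=O(K^3\eta^{-4}\log(2/\delta))$ and return $\bar z+\rho\mathbf 1$. ∎

## B Omitted Proofs of Section 4

**Proof of Observation 4.2.** Consider first the matrix
$$B_s=\begin{pmatrix}1&e^{s-s^2}\\e^{-s-s^2}&1\end{pmatrix}=e^{-s^2}\cosh s\begin{pmatrix}0&1\\1&0\end{pmatrix}+\begin{pmatrix}1&e^{-s^2}\sinh s\\-e^{-s^2}\sinh s&1\end{pmatrix}.$$
With $C=\cosh s\ge1$ we have $e^{-s^2}\le C^{-2}$. Therefore
$$\|B_s\|\le\frac1C+\sqrt{1+\frac{C^2-1}{C^4}}\le\frac1C+1+\Big(1-\frac1C\Big)\frac{C+1}{2C^3}\le2 .$$

Now put $c(x,y)=\pi(x)P(x,y)$ and $d(x)=c(x,x)-\sum_{y\ne x}c(x,y)$. We have $d(x)\ge0$ because $P(x,x)\ge1/2$. For any functions $u$ and $v$,
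$$(\sqrt\pi u)^\top T(\sqrt\pi v)=\sum_{\{x,y\}}c(x,y)\begin{pmatrix}u(x)\\u(y)\end{pmatrix}^{\!\top}B_{s(x,y)}\begin{pmatrix}v(x)\\v(y)\end{pmatrix}+\sum_x d(x)u(x)v(x),$$
where the first sum runs over unordered pairs of distinct nodes. The term of a pair is at most $c(x,y)\,(u(x)^2+u(y)^2+v(x)^2+v(y)^2)$. The whole expression is thus at most
$$\sum_x\Big(\sum_{y\ne x}c(x,y)+\frac{d(x)}2\Big)\big(u(x)^2+v(x)^2\big)=\frac12\big(\|\sqrt\pi u\|^2+\|\sqrt\pi v\|^2\big).$$
Taking unit vectors completes the proof. ∎

## C Omitted Proofs of Section 5

**Proof of Observation 5.1.** The number of nodes at height $h$ lies between $n^8|U|g_h$ and $6b$ times that, and $g_h/g_0\le e^{-h(h-1)/(2Z)}$. Hence $H_0>D/2$ has negligible probability.

Call an interval of heights *clear* if it contains no height congruent to $0$ or $1$ modulo $10D$. On a clear interval, both the ideal walk and the height of SA move like the free walk. The rest of the proof uses only this fact. Every interval of length $D/2$ contains a clear interval of length $D/5$.

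Let $z=1-D/(2Z)$, and suppose that the walk is at the bottom $h$ of a clear interval $[h,h+D/5]$. While it remains in the interval and $\theta\le h-D/2$, its up probability is at most $z$ times its down probability. During this period $z^{-(H_t-h)}$ is a supermartingale. The probability of reaching the top during the period is therefore at most $z^{D/5}\le e^{-n^2/10}$. The same bound holds for crossing a clear interval downward while $\theta$ exceeds its top by at least $D/2$. By a union bound over starting times, neither kind of crossing occurs, except with negligible probability.

If $H_t>\theta_t+D$, the walk has crossed $[\theta_t+D/2,\theta_t+D]$ upward while $\theta\le\theta_t$. This is excluded, so $H_t\le\theta_t+D$ for all $t$. If later $H_{t'}\le H_t-2D$, the walk has crossed $[H_t-2D,H_t-3D/2]$ downward while $\theta\ge H_t-D$. This is excluded as well. ∎

**Proof of Observation 5.2.** (i) Let $\nu$ be the stationary law of the ideal height at target $\theta$. The ratio $\nu(h+1)/\nu(h)$ equals $(Z-h)/(Z-\theta)$, multiplied by $1/(6b)$ at a link and by $|U|$ at the exit. For $h<\theta$, the first factor is at least $1+(\theta-h)/Z$. Between two consecutive links below $\theta$, these factors multiply to at least $(1+D/Z)^D\ge6b$. Thus $\nu(h')\le6b\,\nu(h)$ whenever $h'\le h\le\theta$.

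In a birth-and-death chain, the expected time from $h$ to $h+1$ is $\sum_{h'\le h}\nu(h')/\nu(h)$ divided by the up probability at $h$. For $h<\theta$, that probability is at least $1/(96b)$, except at the exit, where it is at least $1/(16\tau)$. The expected time to reach $\theta$ from below is therefore at most $576b^2Z^2$ if $\theta$ is below the exit, and at most $\tau$ times this in general. Applying Markov's inequality to $Z$ successive attempts gives failure probability at most $2^{-Z}$.

(ii) Drive two free walks by the same uniform variable, using small values for up steps and large values for down steps. Their order is preserved. A gap of size $d$ never grows, and it shrinks by one with probability at least $d/(8Z)$. After $T$ steps, the walks differ with probability at most $Z(1-1/(8Z))^T$.

(iii) The identity $\nu_\theta(h+1)/\nu_\theta(h)=(Z-h)/(Z-\theta)$ gives $\nu_\theta(\theta\pm i)\le e^{-i(i-1)/(2Z)}$, which proves the tail bound. The ratio $\nu_\theta(h)/\nu_{\theta-1}(h)$ is proportional to $(1+1/(Z-\theta))^h$. On $[\theta-D-1,\theta+D]$ it varies by a factor of $1+O(D/Z)=1+O(1/J)$, and both laws have negligible mass elsewhere. ∎
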